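# A DOUBLY LOGARITHMIC METHOD FOR $\ell_p$ SOLUTIONS OF LINEAR INEQUALITIES AND REGULAR SEPARABLE CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

An iterative method is given for minimizing a separable convex function of bounded variables subject to linear inequalities with arbitrary real coefficients. The terms must satisfy a third derivative condition, which holds for powers, the entropy, the logarithm and convex piecewise polynomials. The method returns an exact minimizer of a problem in which each term is shifted by at most $\varepsilon$ times the range of its variable. It solves $O(\log\log(1/\varepsilon))$ linear programs whose size does not depend on $\varepsilon$. The implied factor is polynomial in the dimensions and in the parameters of the condition, and is independent of the coefficients. In particular, $\ell_p$ solutions of inconsistent inequalities are found to relative error $\varepsilon$ at this cost. The model is exact real arithmetic with square roots, and the dependence on $\varepsilon$ is optimal in it.

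**Key words:** Linear inequalities, $\ell_p$ solution, Separable convex programming, Iterative methods, Arithmetic complexity.

## 1. INTRODUCTION

Let $A$ be a real $m\times n$ matrix and $b$ a real $m$-vector, and consider the system

$$Ax\le b. \tag{1.1}$$

When $b$ comes from measurements, as in image reconstruction, the system often has no solution. One then minimizes a measure of violation such as

$$\|(Ax-b)_+\|_p,\qquad 1<p<\infty. \tag{1.2}$$

When there are many solutions, one of them is selected by a separable criterion such as the entropy.

Yang [17] stresses that $A$ is badly conditioned in these applications. For $p=2$ he revises the Newton type method of Han [9], which terminates finitely even on real data. For other criteria the minimizer is generally irrational, and finite termination cannot be expected. We ask for the next best property. Can accuracy $\varepsilon$ be reached with the $\log\log(1/\varepsilon)$ effort of Newton's method, however degenerate or badly conditioned the problem is?

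Three approaches have been available.

(i) Scaling, interior point and refinement methods have global bounds, but these grow at least like $\log(1/\varepsilon)$. Examples are the method of Hochbaum and Shanthikumar [11], whose linear programs also grow with the subdeterminants of $A$, the method of Monteiro and Adler [12], and the $\ell_p$ regression method of [2].

(ii) Newton's method has the doubly logarithmic rate near a nondegenerate solution. The time needed to come near enough depends on the data.

(iii) Renegar [14] showed that $\Theta(\log\log(R/\varepsilon))$ arithmetic operations are needed and suffice to approximate the zeros of a univariate polynomial of fixed degree, where $R$ bounds the zeros. His multivariate extension [15] is exponential in the dimension. Hochbaum [10] used the lower bound to exclude strongly polynomial algorithms for separable polynomial costs of degree three or more.

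In this report we obtain the rate of (iii) with polynomial dependence on the dimensions, and we know of no earlier bound with both properties for these problems. Cost is measured in *steps*. A step is an operation on real numbers, an evaluation of a derivative, or the solution of a linear program of size polynomial in $m,n$. The general result is Theorem 2.2. It has the following consequences.

* For all real $A,b$, (1.2) is minimized within a factor $1+\varepsilon$ in $\mathrm{poly}(m,n)(\log\log(1/\varepsilon)+\log p)$ steps.
* Suppose $A$ is integral with subdeterminants at most $\Delta$ in absolute value, and the solutions of (1.1) lie in $[0,R]^n$. A separable convex piecewise polynomial is then minimized to distance $\varepsilon$ from an optimal point in $\log\log(n\Delta R/\varepsilon)$ steps, up to a factor polynomial in $m$, $n$, the degree and the number of pieces.

A strongly polynomial algorithm for linear programming is reported in [19], where the first solution of Smale's ninth problem is credited to OpenAI. Any linear programming algorithm that is polynomial in the real number model turns our linear programs into arithmetic operations without changing the form of the bounds. Our proofs do not depend on such an algorithm. We make no claim about bit complexity or practical speed.

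Part I reduces the problem to a short sequence of quadratic programs. Section 2 gives the notations, Section 3 a one-dimensional operation, Section 4 the algorithm and its convergence, and Section 5 the applications and a lower bound. Part II, in Sections 6 and 7, solves each quadratic program exactly by linear programs. A search lemma is proved in the Appendix.

# PART I
# THE INTERPOLATION METHOD

## 2. INTRODUCTION AND NOTATIONS

We study the problem

$$\text{minimize } F(x)=Q(x)+\sum_{j=1}^k f_j(x_j)\quad\text{over } \mathbf K=\{x\mid Ax\le b\}, \tag{2.1}$$

where $1\le k\le n$. The method replaces each derivative $g_j=f_j'$ by a piecewise linear interpolant, solves the resulting quadratic program, and refines the interpolants near its solution.

Several ingredients have earlier sources. Successive local approximation of separable functions is the basis of [11]. In one variable, Ye [18] combined geometric bisection with Newton's method, and Abbott [1] used short brackets around a secant point. Our doubling of weights is taken from Clarkson [6]. Conditions like (2.2) below appear in [12].

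**Assumptions**

(A1) $\mathbf K\ne\emptyset$, and $0\le x_j\le 1$ on $\mathbf K$ for $j\le k$. The function $Q$ is convex, quadratic or linear, and bounded below on $\mathbf K$.

(A2) Each $f_j$ is finite and convex on $(0,1)$, and is extended to $[0,1]$ by its limits.

(A3) We are given $0<\varepsilon\le 1/4$, $\kappa\ge1$, an integer $s\ge2$, and sets $\{0,1\}\subset\Sigma_j\subset[0,1]$ of at most $s$ points. Put $\eta=\varepsilon/(2s)$, and let $\rho_j(t)$ be the distance from $t$ to $\Sigma_j$. Near every $t\in[0,1]$ with $\rho_j(t)\ge\eta$, the function $f_j$ is three times continuously differentiable, and at such $t$

$$\rho_j(t)\,|f_j'''(t)|\le\kappa f_j''(t). \tag{2.2}$$

Other bounded ranges are brought to $[0,1]$ by an affine substitution, which preserves (2.2). So do positive multiples of $f_j$ and added linear terms. With $\Sigma_j=\{0,1\}$, condition (2.2) holds for $t^p$ with $\kappa=p$, and for $t\ln t$ and $-\ln t$ with $\kappa=1$.

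**Cost.** A step is one of the following:

* an arithmetic operation, comparison or square root on real numbers;
* an evaluation of one $g_j$;
* the solution of a linear program whose dimensions are bounded by a fixed polynomial in $m,n$.

The solver reports infeasibility or unboundedness, or returns an optimal point, which is a vertex if vertices exist. As usual for algebraic computation trees, we do not count work on indices and on the integer weights of Algorithm 1. That work is polynomial in $k$, $s$ and the number of rounds. We write $\log$ for $\log_2$.

**DEFINITION 2.1.** *A point $x\in\mathbf K$ is an $\varepsilon$-solution if there are $x_j'\in(0,1)$ and $y_j\in\partial f_j(x_j')$, for $j\le k$, such that $|x_j-x_j'|\le\varepsilon$ and $x$ minimizes $Q(w)+\sum_j y_jw_j$ over $w\in\mathbf K$.*

Thus $x$ is an exact minimizer after the graph of each $f_j$ has been shifted horizontally by at most $\varepsilon$. The inequalities $f_j(w_j)\ge f_j(x_j')+y_j(w_j-x_j')$ also give

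$$F(x)\le \inf_{\mathbf K}F+\sum_j\big[f_j(x_j)-f_j(x_j')-y_j(x_j-x_j')\big]. \tag{2.3}$$

**THEOREM 2.2.** *Under (A1)–(A3), Algorithm 1 finds an $\varepsilon$-solution in*

$$O\big(k\,(\log\log(1/\varepsilon)+\log(\kappa sk))\big)$$

*rounds. Each round solves one convex quadratic program with $O(n+k^2)$ variables and $O(m+k^2)$ constraints. The total cost is $\mathrm{poly}(m,n,s)(\log\log(1/\varepsilon)+\log\kappa)$ steps.*

The number of rounds is established in Theorem 4.2, and the cost of a round in Theorem 7.1.

## 3. SPLITTING AN INTERVAL

In this section the index $j$ is dropped. Let $I=[\alpha,\beta]$ be an interval on which $\rho(t)=|t-\sigma|\in[\eta,1]$ for a fixed point $\sigma$. Let $g$ be twice continuously differentiable on $I$, with $\rho|g''|\le\kappa g'$ and $g(\alpha)<g(\beta)$. Define

$$\delta(I)=\frac{|I|}{\min_I\rho},\qquad \omega(I)=\int_I\frac{dt}{\rho(t)}=\ln(1+\delta(I)).$$

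Neither quantity increases when $I$ is replaced by a subinterval.

For $t\in I$, the operation SPLIT$(I,t)$ cuts $I$ into at most four parts. It cuts at the point where $\rho=\sqrt{\rho(\alpha)\rho(\beta)}$, and at those of the points $t\pm2\kappa\delta(I)|I|$ that are interior to $I$.

**LEMMA 3.1.** *Every part $I'$ has $\omega(I')\le\omega(I)/2$. Further, let $\tilde g$ be the chord of $g$ on $I$. Let $\hat g$ be either $g$ or a piecewise linear interpolant of $g$ whose nodes include $\alpha,\beta$. Suppose that $\kappa\delta(I)\le1$ and that $\hat t\in I$ satisfies*

$$(t-\hat t)\big(\tilde g(t)-\hat g(\hat t)\big)\le0. \tag{3.1}$$

*Then every part $I'$ containing $\hat t$ has $4\kappa\delta(I')\le(4\kappa\delta(I))^2$.*

PROOF: The first cut halves $\omega$, which proves the first assertion.

Write $\delta=\delta(I)$. If $g'$ vanished somewhere on $I$, it would vanish throughout by Gronwall's inequality. Hence $g'>0$ and $|(\ln g')'|\le\kappa/\rho$. The minimum $a$ and maximum $a'$ of $g'$ on $I$ therefore satisfy

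$$a'/a\le e^{\kappa\omega(I)}\le e^{\kappa\delta}<1+2\kappa\delta.$$

All difference quotients of $\hat g$ and $\tilde g$ lie in $[a,a']$, and the two functions agree at $\alpha$. By (3.1),

$$a(t-\hat t)^2\le(t-\hat t)\big(\hat g(t)-\hat g(\hat t)\big)\le(t-\hat t)\big(\hat g(t)-\tilde g(t)\big)\le|t-\hat t|\,(a'-a)|I|.$$

So $|t-\hat t|<2\kappa\delta|I|$. A part containing $\hat t$ thus has length at most $4\kappa\delta|I|$, and $\delta(I')\le4\kappa\delta^2$. Q.E.D.

**COROLLARY 3.2.** *Put*

$$D=\lceil\log(16\kappa\ln(1/\eta))\rceil+\lceil\log\log(1/\eta)\rceil.$$

*Split $I$ repeatedly, always continuing with a part that contains $\hat t$. Once $D$ of the splits have satisfied (3.1), the current part has length at most $\eta$.*

PROOF: Initially $\omega\le\ln(1/\eta)$. After $\lceil\log(16\kappa\ln(1/\eta))\rceil$ splits we have $\omega\le1/(16\kappa)$, and hence $4\kappa\delta\le1/2$. Each later split satisfying (3.1) at least squares this quantity, and the other splits do not increase it. Finally $|I|\le\delta(I)$. Q.E.D.

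## 4. THE FIRST ALGORITHM (Weighted Interpolation Method)

**Additional Notations**

*Nodes and cells.* Each coordinate $j\le k$ has a finite set of nodes, at which $g_j$ is evaluated. The nodes divide $[0,1]$ into closed intervals called cells. The initial nodes are

$$\sigma+\eta,\qquad(\sigma+\sigma')/2,\qquad\sigma'-\eta$$

for all consecutive points $\sigma<\sigma'$ of $\Sigma_j$ with $\sigma'-\sigma\ge2\eta$. Such a pair exists because $2s\eta<1$. There are at most $3s$ initial cells.

A cell is *short* if its length is at most $\varepsilon$. An initial cell containing a point with $\rho_j<\eta$ has length at most $2s\eta=\varepsilon$. In particular the two end cells are short. On a cell that is not short we have $\rho_j(t)=|t-\sigma|\ge\eta$ for a single $\sigma$, as Section 3 requires.

*Weights and blocks.* Each cell has a positive integer weight. Put $H=18k$, and let $W_j$ be $H$ plus the total weight of the cells of coordinate $j$. Lay these weights end to end, in the order of the cells, as half-open intervals starting at $0$. Mark the two end cells and every cell whose interval contains a multiple of $W_j/H$.

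Each marked cell is a *block*, and so is the union of each maximal run of unmarked cells. There are at most $2H+3$ blocks. A block consisting of several cells has weight at most $W_j/H$.

*The model.* Let $\tilde g_j$ interpolate $g_j$ linearly between the nodes that separate blocks, and be continuous and constant on each end cell. It is nondecreasing. The model problem is

$$\text{minimize } Q(x)+\sum_{j\le k}\int_0^{x_j}\tilde g_j(t)\,dt\quad\text{over }\mathbf K. \tag{4.1}$$

To write (4.1) as a convex quadratic program, express $x_j$ as a sum of variables, one in $[0,\beta-\alpha]$ for each block $[\alpha,\beta]$. Give such a variable $v$ the cost $\int_0^v\tilde g_j(\alpha+t)\,dt$. Filling the blocks from left to right is optimal, so the two problems are equivalent. The quadratic program is feasible and bounded below, and so has a minimizer.

*Settled coordinates.* Coordinate $j$ is settled at $x$ if one of the following holds:

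(a) $x_j$ is a node separating two blocks;

(b) $x_j$ lies in a block that is a single short cell;

(c) $x_j$ lies in a block whose ends are nodes with the same value of $g_j$.

Otherwise $x_j$ is interior to a unique block $[\alpha,\beta]$, and

$$g_j(\alpha)<\tilde g_j(x_j)<g_j(\beta). \tag{4.2}$$

### 4.1. Algorithm 1

**Initialize:** Form the initial cells and give each of them weight 1.

**Step 1:** Form the blocks and find a minimizer $x$ of (4.1).

**Step 2:** If all coordinates are settled at $x$, return $x$.

**Step 3:** For each unsettled $j$, let $I$ be the block containing $x_j$.

* If $I$ consists of several cells, double their weights.
* If $I$ is one cell, apply SPLIT$(I,x_j)$ and give every part the weight of $I$.

Go to Step 1.

A *round* is one pass through these instructions. Short cells are never split.

**Remark 4.1 (Geometric interpretation).** The graph of $g_j$ is a monotone curve, and the blocks enclose it in a chain of rectangles. The model solution selects one rectangle on each curve. Most of these selections may be wrong. Monotonicity forces at least one to be right, although we cannot tell which. The algorithm acts on all of them, and the weights keep the wrong selections from enlarging the model.

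### 4.2. Convergence Results

**LEMMA 4.1.** *A point returned by Algorithm 1 is an $\varepsilon$-solution.*

PROOF: Put $y_j=\tilde g_j(x_j)$. The optimality condition of (4.1) shows that $x$ minimizes $Q(w)+\sum_jy_jw_j$ over $\mathbf K$. In cases (a) and (c) take $x_j'=x_j$. If $x_j$ is in an end cell, take for $x_j'$ the node of that cell. In any other short cell $[\alpha,\beta]$ we have $g_j(\alpha)\le y_j\le g_j(\beta)$, so $y_j\in\partial f_j(x_j')$ for some $x_j'\in[\alpha,\beta]$. Q.E.D.

**THEOREM 4.2.** *If Algorithm 1 completes $T$ rounds without stopping, then*

$$T\le2k\big(D+\log(3s+18k)\big).$$

PROOF: We compare every round with a model that is defined afterwards. Let $\hat g_j$ interpolate $g_j$ at *all* nodes present after round $T$, and be constant on each end cell. Let $\hat x$ minimize (4.1) with $\hat g_j$ in place of $\tilde g_j$. For each $j$ fix a final cell $C_j$ containing $\hat x_j$. At any earlier time, call the cell containing $C_j$ the *target cell* of $j$.

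Consider one of the $T$ rounds, with model solution $x$, and put

$$\pi_j=(x_j-\hat x_j)\big(\tilde g_j(x_j)-\hat g_j(\hat x_j)\big).$$

Adding the optimality conditions of $x$ and $\hat x$ gives

$$\sum_{j\le k}\pi_j\le-(x-\hat x)^T\big(\nabla Q(x)-\nabla Q(\hat x)\big)\le0.$$

If $j$ is settled, then $\tilde g_j(x_j)=\hat g_j(x_j)$. This is clear in cases (a) and (c), and it holds in case (b) because a short cell is never split. Since $\hat g_j$ is nondecreasing, a settled coordinate has $\pi_j\ge0$. Unsettled coordinates exist, so one of them has $\pi_j\le0$. Charge the round to one such $j$.

Let $I=[\alpha,\beta]$ be the block containing $x_j$ for the charged coordinate. If $\hat x_j\le\alpha$, then $\hat g_j(\hat x_j)\le g_j(\alpha)$, and (4.2) gives $\pi_j>0$. The case $\hat x_j\ge\beta$ is excluded in the same way. Thus $\hat x_j$ is interior to $I$, and the target cell lies in $I$. Step 3 therefore either doubles the weight of the target cell, or splits the target cell with (3.1) satisfied for $\hat t=\hat x_j$.

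By Corollary 3.2, at most $D$ splitting rounds are charged to $j$.

To count the doubling rounds, observe that every cell of coordinate $j$ always has weight at most $2W_j/H$. This holds initially and after a doubling, it is inherited in a split, and $W_j$ never decreases. A doubling adds at most $W_j/H$ to $W_j$, and a split adds at most $6W_j/H$. After $T$ rounds, therefore,

$$\log W_j\le\log(3s+H)+T\log(1+6/H)\le\log(3s+H)+\frac{T}{2k}.$$

The weight of the target cell starts at 1 and never decreases. So the right side bounds the number of doubling rounds charged to $j$. Summing over $j$ gives

$$T\le kD+k\log(3s+H)+T/2.$$

Q.E.D.

## 5. APPLICATIONS

### 5.1. $\ell_p$ Solutions of Linear Inequalities

**THEOREM 5.1.** *Let $A,b$ be real, $p>1$ and $0<\varepsilon\le1/4$. A point minimizing (1.2) within a factor $1+\varepsilon$ is found with $O(m(\log\log(1/\varepsilon)+\log(mp)))$ quadratic programs, and in $\mathrm{poly}(m,n)(\log\log(1/\varepsilon)+\log p)$ steps.*

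Here an evaluation of $t^{p-1}$ is one step. For integer $p$ it takes $O(\log p)$ multiplications.

PROOF: One linear program finds $\tau=\min_x\|(Ax-b)_+\|_\infty$. If $\tau=0$ we are done. Otherwise scale $b$ and $x$ so that $\tau=1/m$. The minimum $N$ of (1.2) then lies in $[1/m,1]$. Apply Theorem 2.2 to

$$\text{minimize }\sum_i r_i^p\quad\text{subject to } Ax-r\le b,\ \ 0\le r\le1,$$

with $\kappa=p$, $s=2$ and accuracy $\varepsilon'$. We take for $\varepsilon'$ the first term of $\varepsilon/m,(\varepsilon/m)^2,(\varepsilon/m)^4,\dots$ whose exponent is at least $p+1$. The derivative of $t^p$ lies in $[0,p]$, so (2.3) gives

$$\|(Ax-b)_+\|_p^p\le\sum_i r_i^p\le N^p+mp\varepsilon'\le(1+p\varepsilon)N^p\le(1+\varepsilon)^pN^p.$$

Finally $\log\log(1/\varepsilon')=O(\log\log(1/\varepsilon)+\log(mp))$. Q.E.D.

The rate is high enough to answer exact questions about irrational solutions.

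**COROLLARY 5.2.** *Let $p\ge2$ be an integer, and let $A,b$ have integer entries of at most $L\ge2$ bits. The set of inequalities violated by an exact $\ell_p$ solution is found in $\mathrm{poly}(m,n,\log p)\log L$ steps.*

PROOF: The optimal residual $r^*=(Ax^*-b)_+$ is unique by strict convexity. It is characterized by the existence of $x$ such that

$$r\ge0,\qquad r\ge Ax-b,\qquad r^T(r-Ax+b)=0,\qquad \sum_ir_i^{p-1}A_i=0,$$

where $A_i$ is row $i$ of $A$. Eliminate all variables except $r_i$. By [4, Theorem 14.16], the single point $r_i^*$ is then described by integer polynomials with coefficients of $Lp^{O(m+n)}$ bits. It is a zero of a nonzero one among them. Cauchy's bound shows that $r_i^*=0$ or $r_i^*\ge\theta$, where $\theta=2^{-Lp^{O(m+n)}}$.

For $u,v\ge0$, Taylor's formula gives $u^p-v^p-pv^{p-1}(u-v)\ge|u-v|^p$. By optimality of $r^*$, every residual $r=(Ax-b)_+$ therefore satisfies

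$$\|r-r^*\|_p^p\le\|r\|_p^p-\|r^*\|_p^p.$$

Also $\|r^*\|_p\le m2^L$. Theorem 5.1 with $\log(1/\varepsilon)=Lp^{O(m+n)}$ thus gives $\|r-r^*\|_\infty<\theta/2$, and we compare each $r_i$ with $\theta/2$. Suitable $\theta$ and $\varepsilon$ are formed by repeated squaring. Q.E.D.

### 5.2. Piecewise Polynomial Costs

For polynomials the sets $\Sigma_j$ can be computed.

**LEMMA 5.3.** *Let $h$ be a nonzero polynomial of degree $e$. If none of $h,h',\dots,h^{(e)}$ vanishes in $(t-\rho,t+\rho)$, then $\rho|h'(t)|\le e|h(t)|$.*

PROOF: The case $e=0$ is trivial. Let $e\ge1$ and $|u|<\rho$. By induction, applied to $h'$ at $t+u$,

$$|h''(t+u)/h'(t+u)|\le(e-1)/(\rho-|u|).$$

Integration gives $|h'(t+u)|\ge|h'(t)|(1-|u|/\rho)^{e-1}$. Integrate once more, over a length $\rho$ in the direction in which $|h|$ decreases. Since $h$ keeps its sign, $|h(t)|\ge\rho|h'(t)|/e$. Q.E.D.

**LEMMA 5.4.** *Let $f$ be continuous and convex on $[0,1]$, and be given by $q$ polynomial pieces of degree at most $d\ge2$. A set $\Sigma$ satisfying (A3) with $\kappa=2d$ and $s=q(d^2+2)$ is found in $\mathrm{poly}(q,d)\log\log(1/\varepsilon)$ steps.*

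PROOF: Treat each piece separately, and let $h$ be its polynomial. Derivatives that vanish identically are ignored. Put $\eta_i=2^{1-i}\eta$. For $i=d,d-1,\dots,2$ we arrange that all zeros of $h^{(i)},\dots,h^{(d)}$ in the piece lie within $\eta_i$ of $\Sigma$. For $i=d$ the two ends of the piece suffice.

Suppose this has been done for $i+1$, and let $\rho$ be the distance to the current set. If $\rho(t)\ge\eta_i=2\eta_{i+1}$, no derivative of order above $i$ vanishes at distance less than $\rho(t)/2$ from $t$. Lemma 5.3 gives

$$\rho(t)|h^{(i+2)}(t)|\le2d\,|h^{(i+1)}(t)|. \tag{5.1}$$

Zeros of $h^{(i)}$ with $\rho<\eta_i$ need no new point. Divide the set $\{\rho\ge\eta_i\}$ into intervals on which $\rho$ is affine. On each of them, either $h^{(i)}$ is constant, or one of $\pm h^{(i)}$ satisfies the hypotheses of Section 3 with $\eta_i$ in place of $\eta$. The values at the ends show whether the interval contains a zero $\hat t$.

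If it does, split repeatedly at the zero $t$ of the chord and keep a part containing $\hat t$. Then (3.1) holds with $\hat g=g$. By Corollary 3.2, $O(\log d+\log\log(1/\eta_i))$ splits locate $\hat t$ within $\eta_i$. Add one point to $\Sigma$ for each zero.

At most $d^2$ points are added per piece. Once the case $i=2$ is complete, (5.1) holds for $i=1$, and this is (2.2). Q.E.D.

**THEOREM 5.5.** *Let $A$ be integral with all subdeterminants at most $\Delta\ge1$ in absolute value. Let $b$ be real, $\emptyset\ne\mathbf K\subset[0,R]^n$ and $0<\varepsilon\le R/4$, with $\Delta$ and $R$ given. Let $F(x)=\sum_{j=1}^nf_j(x_j)$, where each $f_j$ is continuous and convex on $[0,R]$ and has at most $q$ real polynomial pieces of degree at most $d$. Then a point of $\mathbf K$ within $\varepsilon$ of a minimizer, in the maximum norm, is found in*

$$\mathrm{poly}(m,n,q,d)\,\log\log(n\Delta R/\varepsilon)$$

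*steps.*

PROOF: Put $\varepsilon'=\varepsilon/(n\Delta)$. After scaling, Lemma 5.4 and Theorem 2.2 give $x,x',y$ as in Definition 2.1, with $|x_j-x_j'|\le\varepsilon'$ in the original units. We finish with a proximity argument of the kind used in [11].

Let $x^*$ be a minimizer nearest to $x$ in the $\ell_1$ norm. Consider the pointed cone of vectors $h$ such that each entry of $(h,Ah)$ is zero or has the sign of the corresponding entry of $(x^*-x,A(x^*-x))$. By Cramer's rule it is generated by integer vectors with entries at most $\Delta$ in absolute value. By Carathéodory's theorem, $x^*-x$ is a sum of at most $n$ nonnegative multiples of these generators.

Suppose $\|x^*-x\|_\infty>\varepsilon$. Then some summand $h$ has $\|h\|_\infty>\Delta\varepsilon'$, so all its nonzero entries exceed $\varepsilon'$ in absolute value. The sign conditions give $x+h\in\mathbf K$, whence $y^Th\ge0$. They also give $x^*-\theta h\in\mathbf K$ for $0\le\theta\le1$.

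If $h_j>0$ then $x_j^*>x_j'$, and if $h_j<0$ then $x_j^*<x_j'$. For small $\theta>0$, convexity therefore yields

$$F(x^*)-F(x^*-\theta h)\ge\theta\,y^Th\ge0.$$

So $x^*-\theta h$ is a minimizer nearer to $x$, a contradiction. Q.E.D.

### 5.3. Optimality in $\varepsilon$

The following analogue of Renegar's lower bound allows square roots.

**THEOREM 5.6.** *Consider the system $x\le0,\ -x\le-1,\ -x\le-1$, with $p=4$ and $0<\varepsilon\le1/4$. Suppose a computation starts from $0$ and $1$, uses arithmetic operations, comparisons and square roots, and minimizes (1.2) within a factor $1+\varepsilon$. Then it has at least $\frac12\log\log(1/\varepsilon)-O(1)$ operations.*

PROOF: The function $\varphi(x)=x_+^4+2(1-x)_+^4$ is minimized at $\xi=2^{1/3}/(1+2^{1/3})$, which has degree 3 over $\mathbb Q$. We have $\varphi''\ge6$ and $\varphi(\xi)\le3/16$. The output $x$ thus satisfies $3(x-\xi)^2\le15\varepsilon\varphi(\xi)$, so $|x-\xi|\le\sqrt\varepsilon$.

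After $T$ operations, the degree of $x$ is a power of two not exceeding $2^T$. In particular $x\ne\xi$. Let $\mathrm h$ denote the absolute logarithmic height. An operation on numbers of height at most $a$ gives height at most $2a+\ln2$, so $\mathrm h(x)\le2^T$. Liouville's inequality [5, Section 1.5] states that $\ln|u|\ge-\deg(u)\,\mathrm h(u)$ for algebraic $u\ne0$. Taking $u=x-\xi$ gives $\ln(1/\varepsilon)=O(4^T)$. Q.E.D.

Linear programs of bounded size can be solved in a bounded number of arithmetic operations, so admitting them changes only the constant factor. Our method can also start from $0$ and $1$ on this system, since a sufficient $\varepsilon$ is formed by $\lceil\log\log(1/\varepsilon)\rceil$ squarings.

# PART II
# THE QUADRATIC SUBPROBLEMS

## 6. INTRODUCTION AND NOTATIONS

The coefficients of (4.1) depend on $\varepsilon$ and on the data. We must therefore solve it in a number of steps that depends only on its dimensions. For separable quadratic costs, strongly polynomial algorithms are given by Végh [16] for network flows, and by Cui, Li and Miao [7] for matrices with entries of small encoding length. Linear programming is reduced to a quadratic problem in [8]. We need the opposite reduction for arbitrary matrices, and include a proof. It learns the sizes of the optimal variables one at a time, in the spirit of [16]. The function $U$ below is a version of the max central path of [3].

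The optimality conditions of a solvable convex quadratic program form a solvable linear complementarity problem of comparable size [13]. Its data are a $\nu$-vector $c$ and a $\nu\times\nu$ matrix $M$ with $h^TMh\ge0$ for all $h$.

**Notations**

* $Z=\{z=(r,t)\in\mathbb R^{2\nu}\mid t=Mr+c,\ z\ge0\}$ and $\mathcal L=\{(h,Mh)\mid h\in\mathbb R^\nu\}$.
* $\gamma(z)=r^Tt$ is the *gap*, and $\langle z,z'\rangle=r^Tt'+t^Tr'$.
* $z^*\in Z$ is a fixed point of gap zero. We seek any such point.
* $C$ is a matrix with $\nu$ rows such that $\gamma(e)=\|Ce\|_2^2$ for $e\in\mathcal L$. It comes from a Cholesky factorization of $(M+M^T)/2$.
* $Z(\mu)=\{z\in Z\mid\gamma(z)\le\mu\}$ for $\mu>0$, and $U_i(\mu)=\sup\{z_i\mid z\in Z(\mu)\}\in[0,\infty]$.

The gap is convex on $Z$ and is nondecreasing in each entry on the nonnegative orthant. It satisfies

$$\gamma(w)+\gamma(v)=\langle v,w\rangle+\gamma(w-v). \tag{6.1}$$

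Clearly $z^*\le U(\mu)$. Moving a point toward $z^*$ shows that $U(\lambda\mu)\le\lambda U(\mu)$ for $\lambda\ge1$.

For any $v\ge0$ define the polyhedron

$$Y(v,\mu)=\{w\in v+\mathcal L\mid w\ge0,\ \langle v,w\rangle\le\mu,\ \|C(w-v)\|_\infty\le\sqrt\mu\}.$$

By (6.1), all its points have gap at most $2\nu\mu$.

**LEMMA 6.1.** *(a) Given $z\in Z$ and $\lambda\ge2$, a vertex of $Z$ with gap at most $\gamma(z)/\lambda$ is found in $\mathrm{poly}(\nu)\log\lambda$ steps.*

*(b) Given $z\in Z(\mu)$, a vector $\bar U$ with $U(\mu)\le\bar U\le4\nu U(\mu)$ is found in $\mathrm{poly}(\nu)$ steps.*

PROOF: (a) Solve the linear system

$$e\in\mathcal L,\qquad z+e\ge0,\qquad\langle z,e\rangle\le-\gamma(z),\qquad\|Ce\|_\infty\le\sqrt{\gamma(z)}.$$

It has the solution $z^*-z$. Indeed (6.1) gives $\gamma(z)=\langle z,z^*\rangle+\gamma(z^*-z)$ with both terms nonnegative, and $\langle z,z\rangle=2\gamma(z)$. Any solution satisfies

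$$\gamma\Big(z+\frac e{2\nu}\Big)=\gamma(z)+\frac{\langle z,e\rangle}{2\nu}+\frac{\gamma(e)}{4\nu^2}\le\Big(1-\frac1{4\nu}\Big)\gamma(z).$$

Repeat until the gap has fallen by the factor $4\nu^2\lambda$, and call the result $z$ again. Minimize $\sum_{z_i>0}w_i/z_i$ over the face of $Z$ on which $w_i=0$ whenever $z_i=0$. An optimal vertex has $w\le2\nu z$, and so $\gamma(w)\le4\nu^2\gamma(z)$.

(b) By (6.1), $Z(\mu)\subset Y(z,2\mu)\subset Z(4\nu\mu)$. Maximize each coordinate over $Y(z,2\mu)$. Q.E.D.

Put $\Lambda=256\nu^3$. A vector $v\ge0$ is a *good guess at level $\mu$* if each index $i$ satisfies

$$2z_i^*\le v_i\le\Lambda U_i(\mu),\qquad\text{or}\qquad v_i=0\ \text{ and }\ 8\nu z_i^*\le U_i(\mu). \tag{6.2}$$

The procedure TEST$(v,\mu)$ solves the linear system

$$z\in Z,\qquad w\in Y(v,40\nu^2\Lambda^2\mu),\qquad z\le w. \tag{6.3}$$

It *fails* if there is no solution. Otherwise $\gamma(z)\le\gamma(w)\le80\nu^3\Lambda^2\mu$, and it uses Lemma 6.1(a) to return a vertex of $Z$ with gap at most $\mu$. This takes $\mathrm{poly}(\nu)$ steps.

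**LEMMA 6.2.** *If $v$ is good at level $\mu$, then TEST$(v,\mu)$ does not fail.*

PROOF: For each $i$ choose a point of $Z(\mu)$ whose entry $i$ is at least $U_i(\mu)/2$, or is sufficiently large if $U_i(\mu)=\infty$. Let $\bar z\in Z(\mu)$ be the average of these $2\nu$ points. Then $v\le4\nu\Lambda\bar z$, and $\bar z_i\ge2z_i^*$ in the second case of (6.2).

The point $w=v+\bar z-z^*$ lies in $v+\mathcal L$ and satisfies $z^*\le w\le5\nu\Lambda\bar z$. Hence

$$\langle v,w\rangle\le20\nu^2\Lambda^2\langle\bar z,\bar z\rangle\le40\nu^2\Lambda^2\mu.$$

Also $\gamma(w-v)=\gamma(\bar z-z^*)\le\mu$ by (6.1). So $(z^*,w)$ solves (6.3). Q.E.D.

The next lemma is proved in the Appendix.

**LEMMA 6.3.** *Given $v\ge0$ and a vertex of $Z$, one finds in $\mathrm{poly}(\nu)$ steps either a vertex of gap zero, or a level $\mu>0$ at which TEST$(v,\mu)$ fails together with a vertex of gap at most $4\mu$.*

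## 7. THE SECOND ALGORITHM (Guess Correction Method)

### 7.1. Algorithm 2

**Initialize:** Set $v=0$ and find a vertex of $Z$.

**Step 1:** Apply Lemma 6.3. If it gives a vertex of gap zero, return that vertex. Otherwise let $\mu$ be the failed level.

**Step 2:** Use Lemma 6.1 to find a point of $Z(\mu)$, and then $\bar U$.

**Step 3:** If $v_i>64\nu^2\bar U_i$ for some $i$, set all such $v_i$ to zero (a *deletion*). Otherwise set $v_i=2\bar U_i$ for every $i$ with $v_i=0$ and $\bar U_i<\infty$ (an *addition*). Go to Step 1.

### 7.2. Convergence

**THEOREM 7.1.** *Algorithm 2 finds a point of $Z$ with gap zero in $\mathrm{poly}(\nu)$ steps.*

PROOF: Every vector $\bar U$ that is computed satisfies $\bar U\ge z^*$. So a nonzero $v_i$ is always at least $2z_i^*$.

Just before an addition we have $v\le64\nu^2\bar U\le\Lambda U(\mu)$. All indices with $v_i>0$ then satisfy (6.2). By Lemma 6.2 the guess is not good, so some $i$ has $v_i=0$ and $U_i(\mu)<8\nu z_i^*$. The addition gives this index the value

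$$0<v_i=2\bar U_i\le8\nu U_i(\mu)<64\nu^2z_i^*.$$

Since every later $\bar U_i$ is at least $z_i^*$, this value is never deleted.

The vector $z^*$ has at most $\nu$ positive entries, so there are at most $\nu$ additions. At most $2\nu$ deletions can occur in succession. There are thus $O(\nu^2)$ passes, each of $\mathrm{poly}(\nu)$ steps. Q.E.D.

For (4.1) we have $\nu=O(m+n+k^2)$. Lemma 4.1 and Theorems 4.2 and 7.1 now prove Theorem 2.2.

## APPENDIX

Fix $a\in\mathbb R^N$ and an integer $e\ge1$. Call a number *$e$-simple* if it equals $P(a)/S(a)$ with $S(a)\ne0$, where $P$ and $S$ are integer polynomials of degree at most $e$, each with coefficients of total absolute value at most $2^e$. A product or quotient of an $e$-simple and an $e'$-simple number is $(e+e')$-simple.

The following lemma is a quantitative relative of Abhyankar's inequality for valuations. The proof counts polynomials, as in Siegel's lemma.

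**LEMMA A.1.** *If $u_1,\dots,u_J$ are $e$-simple, $u_1\ge2$ and $u_{i+1}\ge u_i^2$, then $J=O(N^2\log(2Ne))$.*

PROOF: Let $\ell=\lfloor(J-1)/(N+1)\rfloor$, which we may assume positive, and put $E=2^\ell$. For $0\le i\le N+1$ let $t_i=u_{1+i\ell}=P_i(a)/S_i(a)$. Then $t_0\ge2$ and $t_{i+1}\ge t_i^E$.

Order the $E^{N+2}$ products $\prod_it_i^{\alpha_i}$, with integers $0\le\alpha_i<E$, by the value of $\sum_i\alpha_iE^i$. The ratio of two consecutive products has the form $t_i/\prod_{j<i}t_j^{E-1}$, and this is at least 2 by induction on $i$. Hence all $2^{E^{N+2}}$ subset sums of the products are distinct.

Multiply these sums by $\prod_iS_i(a)^{E-1}$, and put $G=(N+2)eE$. Each becomes the value at $a$ of an integer polynomial of degree at most $G$, with coefficients at most $E^{N+2}2^G\le2^{2G}$ in absolute value. The number of such polynomials is at most

$$(2^{2G+1}+1)^{(G+1)^N}\le2^{(4G)^{N+1}}.$$

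Therefore $E^{N+2}\le(4G)^{N+1}$, that is, $\ell\le(N+1)\log(4(N+2)e)$. Q.E.D.

PROOF OF LEMMA 6.3: Take $a=(M,c)$, so that $N=\nu^2+\nu$. By Cramer's rule the gap of every vertex of $Z$ is $e$-simple with $e=O(\nu^2)$.

We keep a vertex with gap $\gamma$, and the largest level $\mu$ at which the test has failed. Initially $\mu=0$. We stop as soon as $\gamma\le4\mu$, which gives one of the two stated outcomes.

The search runs in stages. A stage records the current gap as $\gamma_0$ and then repeats the following, with $\lambda=\gamma^2/(2\gamma_0)$.

* If $\lambda\le\mu$, the stage ends.
* Otherwise call TEST$(v,\lambda)$. If it fails, set $\mu=\lambda$ and end the stage. If it succeeds, continue with the returned vertex.

Within a stage, the first success makes $\gamma_0/\gamma\ge2$, and each further success at least squares this ratio, unless the gap becomes zero. The ratios are $2e$-simple. By Lemma A.1 a stage has $\mathrm{poly}(\nu)$ calls.

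After the first stage, $\mu$ is positive and has the form $\gamma_1^2/(2\gamma_2)$ for vertex gaps $\gamma_1,\gamma_2$. At the start of each later stage, the number $\gamma/(2\mu)$ is therefore $4e$-simple, and it exceeds 2. Suppose such a stage starts with $(\gamma_0,\mu)$ and ends with $(\gamma',\mu')$. Then $\mu'\ge\mu$ and $\mu'\ge\gamma'^2/(2\gamma_0)$. Multiplying these inequalities gives

$$\Big(\frac{\gamma'}{2\mu'}\Big)^2\le\frac{\gamma_0}{2\mu}.$$

Read in reverse order, the starting values of $\gamma/(2\mu)$ thus satisfy the hypothesis of Lemma A.1. So there are $\mathrm{poly}(\nu)$ stages. Q.E.D.
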